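\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs,times}
\numberwithin{equation}{section}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The inviscid limit of energy-constrained distributed control of the
periodic 3-D Navier-Stokes equations is a convex problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\hrule
\begin{abstract}
We study quadratic tracking for the Navier-Stokes equations on the 3-D torus,
with a smooth initial velocity, an $L^2$ control acting on the whole torus, and
a bound on the kinetic energy at every time. For any horizon and data of any
size, the optimal values over Leray-Hopf solutions and over strong solutions
converge, as the viscosity vanishes, to the value of one explicit convex
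problem. This problem has no duality gap, and a maximum principle in sequential
form is necessary and sufficient for it. Away from the initial time, the viscous
optimal controls approach an affine feedback with a nonnegative scalar gain. For
steady Euler initial data, with zero force and zero target, we find the exact
strain above which laminar damping ceases to be optimal in the limit. Above it,
all optimal flows dissipate anomalously.
\end{abstract}
\hrule

\section{Introduction}
Our subject is the behaviour, as $\nu\to0$, of the problem
$$(\mathbf P_\nu)\qquad \textbf{Minimize}\quad
J(y,u)=\frac c2\int_0^T|y-y^0|^2dt+\frac\gamma2\int_0^T|u|^2dt$$
subject to
\begin{gather}
y'+\nu Ay+B(y)=f+u,\qquad y(0)=y_0,\label{ns}\\
y(t)\in K=\{y\in H;\ |y|\le\rho\},\qquad 0\le t\le T.\label{con}
\end{gather}
Here $\Omega=\mathbb R^3/\mathbb Z^3$, and $H$ is the space of divergence-free
fields in $L^2(\Omega)^3$. The $L^2$ norm and scalar product are $|\cdot|$ and
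$\la\cdot,\cdot\ra$, the projection onto $H$ is $P$, $A=-\Delta$, and
$B(y)=P(y\cdot\nabla y)$. The control $u$ ranges over $L^2(0,T;H)$. We write
$S(p)$ for the symmetric gradient of $p$. For a matrix-valued measure $M$,
the symbol $M:S$ denotes the pairing, including integration over $\Omega$.

Let $d_\nu$ be the infimum of $J$ over Leray-Hopf solutions, and let
$d_\nu^s\ge d_\nu$ be the infimum over strong solutions,
$y\in W^{1,2}(0,T;H)\cap L^2(0,T;D(A))$.

Liu \cite{Liu} studied such problems in bounded domains, and \eqref{con} is the
first example there. In 3-D that paper obtains an optimal weak solution for any
$T$, and a maximum principle for strong solutions on a short interval. Other
necessary conditions in 3-D also rest on regularity of the state, which is
assumed or enforced through the cost \cite{W,CC}. Regularity is not automatic,
since smooth forces can produce blowup (see \cite{LR}). Moreover the problem is
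not convex. Uniqueness is known when the control weight is large enough
\cite{BTZ}, but in general the maximum principle does not tell an optimum from
another extremal. These results thus leave open what the optimal cost and the
optimal flows are at high Reynolds number.

We answer this question for $(P_\nu)$. Both $d_\nu$ and $d^s_\nu$ converge to the
value of a convex problem $(P_0)$ (Theorem 1). That value is the best lower bound
obtainable from verification functions that are linear in $y$ and $|y|^2$, and
this gives a necessary and sufficient maximum principle (Theorem 2). In the
examples we show that a control which minimizes kinetic energy may have to make
the flow dissipate anomalously, that the optimal control is then not unique for
Kolmogorov data and small $\nu$, and that the long-time price of \eqref{con} is
an explicit distance.

The lower bound in Theorem 1 is the usual passage to dissipative measure-valued
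solutions \cite{BDS}. The difficulty is the upper bound. Convex integration
approximates generalized Euler solutions by weak solutions of the Euler
equations \cite{SW,DS}, and H\"older Euler flows by weak solutions of the
Navier-Stokes equations \cite{BV}. These are not Leray-Hopf solutions, and the
errors of the smooth iterates are small only in negative norms. We need smooth
flows whose error is small in the norm of the control. We obtain them from one
thin flake of fluid that slides at high speed along a flat ribbon.

Several ingredients come from earlier work. Producing a stress by the time
average of one fast object, with a temporal corrector, is an idea of Bru\`e,
Colombo and Kumar \cite{BCK}, taken to 3-D in \cite{NW}. Shear flows carried by
a slow flow map are used in \cite{DS}. Dissipation through a passive third
component is the mechanism of \cite{BD}. Our dual problem is a controlled
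version of Brenier's \cite{Br}. A duality with time weights for uncontrolled
Euler subsolutions is developed in \cite{Conv}. Bounds by quadratic functionals
go back to the background method \cite{DC}. Auxiliary functionals of arbitrary
degree are known to give sharp bounds over statistical solutions \cite{RT}; in
our limit, degree two is sharp over strong solutions.

Section 2 contains Theorem 1 and the construction. Section 3 is devoted to the
maximum principle and Section 4 to the examples. We give no rate of
convergence, and we do not treat no-slip walls or localized controls.

We assume throughout:\\
(i) $T>0$, $\gamma>0$, $c\ge0$, and $f,y^0\in L^2(0,T;H)$;\\
(ii) $y_0\in H$ is smooth and $|y_0|<\rho$.

\medskip\noindent
{\bf Definition 1.} A \emph{process} is a quadruple $z=(v,R,u,\beta)$, where
$v\in L^\infty(0,T;H)$, $u\in L^2(0,T;H)$, $\beta\in L^2(0,T)$, and $R(t)$ is a
weak$^*$ measurable family of positive semidefinite matrix-valued measures on
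$\Omega$. We put
$$k=\tr R(\Omega),\qquad e=|v|^2+k,\qquad M=v\otimes v+R,\qquad
w=\la u,v\ra+\beta\sqrt k,$$
and require that $e\le\rho^2$ a.e.\ and $\beta=0$ where $k=0$. The
\emph{moments} $(v,M,u,w)$ determine $z$. Convexity and weak$^*$ convergence of
processes always refer to their moments.

A \emph{test pair} consists of a smooth divergence-free field $p(t,x)$ and a
smooth function $\theta(t)\ge0$, both vanishing at $t=T$. Set
\begin{align*}
\mathscr M(z,p)&=\la y_0,p(0)\ra+\int_0^T\big(\la v,p'\ra+M:S(p)+\la f+u,p\ra\big)dt,\\
\mathscr D(z,\theta)&=\tfrac12\theta(0)|y_0|^2+\int_0^T\big(\tfrac12\theta'e+\theta\la f,v\ra+\theta w\big)dt.
\end{align*}
The process is \emph{admissible} if $\mathscr M=0$ and $\mathscr D\ge0$ for all
test pairs. This is the weak form of
\begin{equation}\label{rel}
v'+P\dv(v\otimes v+R)=f+u,\qquad \tfrac12e'\le\la f+u,v\ra+\beta\sqrt k,
\end{equation}
with initial values $y_0$ and $|y_0|^2$. The limit problem is
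$$(\mathbf P_0)\qquad\textbf{Minimize}\quad
J_0(z)=\frac c2\int_0^T(|v-y^0|^2+k)dt+\frac\gamma2\int_0^T(|u|^2+\beta^2)dt$$
over admissible processes, and its value is $d_0$. Thus $k$ measures the energy
of the small scales, and $\beta$ is the part of the control that acts on them.

We identify a pair $(y,u)$ with the process $(y,0,u,0)$. It is admissible for
$(P_\nu)$ if $y\in C_w([0,T];H)\cap L^2(0,T;H^1)$ satisfies \eqref{con} and, for
all test pairs,
\begin{equation}\label{LH}
\mathscr M=\nu\int_0^T\la y,Ap\ra dt,\qquad
\mathscr D\ge\nu\int_0^T\theta|\nabla y|^2dt .
\end{equation}
The state $y\equiv y_0$ is admissible with a suitable control. The usual
compactness argument, as in \cite[Theorem 1]{Liu}, gives an optimal pair:
minimizing states converge strongly in $L^2(0,T;H)$ along a subsequence, so
\eqref{LH} passes to the limit.

\section{Existence results}
{\bf Theorem 1.} \emph{Assume (i), (ii). Problem $(P_0)$ is convex and has an
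optimal process, and
$$\lim_{\nu\to0}d_\nu=\lim_{\nu\to0}d_\nu^s=d_0 .$$
If $\nu_n\to0$ and $(y_n,u_n)$ is admissible for $(P_{\nu_n})$ with
$J(y_n,u_n)\to d_0$, then a subsequence converges weak$^*$ to an optimal process.}

\medskip
The proof uses four lemmas.

\medskip\noindent
{\bf Lemma 1.} \emph{An average of processes with respect to a probability
measure, of finite mean cost, is a process whose cost is at most the mean cost.
The sets $\{J_0\le C\}$ of processes are weak$^*$ compact.}\\
{\bf Proof:} Let $(v,M,u,w)$ be the mean $\mathbb E$ of the moments of processes
$z_\omega$. Then
$$R=M-v\otimes v=\mathbb E[R_\omega+(v_\omega-v)\otimes(v_\omega-v)]\ge0,
\qquad e=\mathbb Ee_\omega\le\rho^2 .$$
By the Cauchy-Schwarz inequality,
$$|w-\la u,v\ra|=\big|\mathbb E[\la u_\omega-u,v_\omega-v\ra+\beta_\omega\sqrt{k_\omega}]\big|
\le\sqrt k\,\big(\mathbb E[|u_\omega-u|^2+\beta_\omega^2]\big)^{1/2}.$$
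So $w=\la u,v\ra+\beta\sqrt k$ with
$|u|^2+\beta^2\le\mathbb E[|u_\omega|^2+\beta_\omega^2]$. The tracking term is
affine in the moments, and the first claim follows.

If $J_0(z_n)\le C$, the moments are bounded in duals of separable spaces
($L^\infty$ in time for $v,M$, and $L^2$ for $u,w$). A subsequence converges to
some $(v,M,u,w)$, and $R=M-v\otimes v\ge0$ by convexity. Weakly in time,
$$\la u_n-u,v_n-v\ra+\beta_n\sqrt{k_n}\rightharpoonup w-\la u,v\ra,\qquad
|v_n-v|^2+k_n\rightharpoonup k .$$
Put $L=\liminf\int(|u_n-u|^2+\beta_n^2)dt$. For bounded $\phi(t)$, Young's
inequality gives
$$2\int\phi\,(w-\la u,v\ra)dt\le\int\phi^2k\,dt+L.$$
Optimizing in $\phi$ yields $w-\la u,v\ra=\beta\sqrt k$ with $\int\beta^2\le L$.
Hence $J_0(z)\le\liminf J_0(z_n)$. $\sharp$

\medskip\noindent
{\bf Lemma 2.} \emph{Let $v$ and $W$ be smooth and divergence-free. Let
$\Phi(t,\cdot)$ be smooth, volume-preserving and injective near the support of
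$W(t)$, with $\Phi_t=v(t,\Phi)$. Define $\Phi_*W$ by
$(\Phi_*W)\circ\Phi=\nabla\Phi\,W$. Then $y=v+\Phi_*W$ is divergence-free, and
$\mathcal A=y_t+y\cdot\nabla y-v_t-v\cdot\nabla v$ satisfies}
\begin{equation}\label{acc}
\mathcal A\circ\Phi=2\nabla\Phi_t\,W+\nabla^2\Phi(W,W)+\nabla\Phi\,(W_t+W\cdot\nabla W).
\end{equation}
{\bf Proof:} Volume-preserving push-forward preserves the divergence. The
trajectories of $y$ are $\Phi(t,\xi(t))$ with $\xi'=W(t,\xi)$. Differentiate twice
and use $\Phi_{tt}=(v_t+v\cdot\nabla v)\circ\Phi$. $\sharp$

\medskip
By a \emph{triple} on a compact time interval $I$ we mean $(v,\Theta,\alpha)$
with the following properties. The fields $v$ and $\Theta$ are smooth on each of
finitely many closed time slabs. The field $v$ is continuous and
divergence-free. The matrix field $\Theta$ is positive semidefinite with
$\int_\Omega\tr\Theta=1$. The function $\alpha(t)\ge0$ is Lipschitz. We put
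\begin{equation}\label{tri}
F=v'+B(v)+\alpha^2P\dv\Theta,\qquad \beta=\alpha'+\alpha\,\Theta:\nabla v .
\end{equation}
The \emph{energy} of the triple is $e=|v|^2+\alpha^2$, and
\begin{equation}\label{en}
\tfrac12e'=\la F,v\ra+\alpha\beta .
\end{equation}
Its \emph{cost} is the integral $J_0$ over $I$, with $k=\alpha^2$ and $u=F-f$.

\medskip\noindent
{\bf Lemma 3.} \emph{Let $(v,\Theta,\alpha)$ be a triple with $\alpha=0$ at both
ends of $I$. There are smooth divergence-free fields $y_n$, equal to $v$ at both
ends, and fields $\omega_n$ with $|\omega_n(t)|=1$ and
$\sup_t\|\omega_n(t)\|_{L^1}\to0$, such that
$$y_n-v-\alpha\omega_n\to0\ \text{ in }L^\infty(I;L^2),\qquad
y_n'+B(y_n)-F-\beta P\omega_n\to0\ \text{ in }L^2(I;H).$$}
{\bf Proof:} Write $I=[0,T]$. The pair $(F,\beta)\in L^2$ depends continuously on
$(v,\Theta,\alpha)\in H^1(I;C^1)\times L^2(I;C^1)\times H^1(I)$. So we may assume
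that the triple is smooth, that $\Theta>0$, that $\alpha>0$ on $(0,T)$, and that
$\alpha'\neq0$ at both ends. Fix $\delta>0$. It suffices to obtain errors at most
$C\delta$, where $C$ depends only on the triple. Below, $o(1)$ refers to
$\eps\to0$ with all earlier choices fixed.

\smallskip\noindent
{\bf step 1:} (ribbons) Let $\Gamma(s)$ be a unit speed curve with curvature
bounded below and with bounded derivatives of each order. Let $\mathbf b$ be its
binormal and $\eta$ the ratio of torsion to curvature. For small $|m|$ define its
rectifying developable $\Sigma$ by
$$\Sigma(s+m\eta(s),m)=\Gamma(s)+m\big(\mathbf b(s)+\eta(s)\Gamma'(s)\big).$$
By the Frenet formulas, $\Sigma_s=\Gamma'(s)$ and $\Sigma_m=\mathbf b(s)$ at this
point. Thus $\Sigma$ is an isometric immersion, and
\begin{equation}\label{geo}
\Sigma_{ss}=\kappa N,\qquad N=\Sigma_s\times\Sigma_m,
\end{equation}
for a smooth function $\kappa(s,m)$.

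The \emph{normalization} of a chart $\Psi(s,m,n)$ with positive Jacobian is
$\Psi(s,m,\tilde n)$, where $\int_0^{\tilde n}\det\nabla\Psi(s,m,n')\,dn'=n$. It
preserves volume and equals $\Psi$ on $n=0$. Let $\Phi^0$ be the normalization of
$\Sigma+nN$. If $\ell$ is small in terms of the bounds on $\Gamma$, then $\Phi^0$
embeds each box $\mathcal B_\sigma=\{|s-\sigma|,|m|,|n|\le\ell\}$ in $\Omega$.

Take $g\ge0$ in $C_c^\infty((-\ell,\ell)^2)$ with $\int g=1$; it is always
evaluated at $(s-\sigma,m)$. Take $\chi(n)$ in $C_c^\infty(-\ell,\ell)$ equal to
$1$ near $0$. Put
\begin{equation}\label{G}
U=\sgn(n)\,(g\chi',0,-g_s\chi),\qquad
G(\sigma)=-\tfrac12P\big[\nabla\Phi^0\,U_s+\sgn(n)\nabla_x(\kappa g\chi)\big].
\end{equation}
The bracket is regarded, through $\Phi^0$, as a bounded field on $\Omega$. It
depends continuously in $L^2$ on $\Phi^0|_{\mathcal B_\sigma}$ in $C^3$. So for
fixed $\ell$ and fixed bounds on $\Gamma$, all the $G(\sigma)$ lie in one compact
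subset of $H$.

Suppose that $\Gamma$ is closed, of length $L$, and average over
$\sigma\in[0,L]$. The term with $U_s$ has mean zero. The distributional gradient
of $\sgn(n)\kappa g\chi$ is $\sgn(n)\nabla_x(\kappa g\chi)$ plus the surface
measure $2g\Sigma_{ss}\,ds\,dm$. Hence the mean $\bar G_\Gamma$ satisfies
$$\la\bar G_\Gamma,\phi\ra=\frac1L\iint\bar g(m)\,\Sigma_{ss}\cdot\phi(\Sigma)\,ds\,dm,
\qquad\bar g(m)=\int g\,ds,$$
for smooth $\phi\in H$. Integration by parts in $s$ gives
\begin{equation}\label{mean}
\bar G_\Gamma=P\dv\Theta_\Gamma,
\end{equation}
where $\Theta_\Gamma$ is the image under $\Sigma$ of
$L^{-1}\bar g\,\Sigma_s\otimes\Sigma_s\,ds\,dm$.

\smallskip\noindent
{\bf step 2:} (loops) Since $\Theta>0$, a partition of unity gives a finite sum
$\Theta=\sum a_i(t,x)\,\xi_i\otimes\xi_i$ with unit vectors $\xi_i$ and smooth
$a_i\ge0$. Then $\sum\int a_i\,dx=1$. Let $\Gamma_i$ be a small thin ellipse
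centred at $0$, with long axis $\xi_i$. We fix the ellipses so that
$\|\sum a_i*\Theta_{\Gamma_i}-\Theta\|_{C^1_x}\le\delta$ for all $t$ and all small
$\ell$.

Any two translates of these ellipses can be joined smoothly by a curve whose
bounds, in the sense of step 1, depend only on the ellipses. Indeed, $\Gamma_i$
is joined to $\Gamma_{i'}$ by a fixed arc, whose curvature does not vanish by
general position in $\mathbb R^3$. And $\Gamma_i$ is joined to $\Gamma_i+x$,
$x\in[0,1]^3$, by running round it while translating it slowly. We now fix $\ell$,
so small that step 1 applies and that the terms $O(\ell)$ in step 6 are at most
$\delta$. Their constants depend only on the triple and on these bounds.

By \eqref{mean},
$P\dv(a_i*\Theta_{\Gamma_i})=\int a_i(t,x)\bar G_{\Gamma_i}(\cdot-x)dx$. As
translation is continuous in $H$, this integral is approximated in $H$ by Riemann
sums. We obtain finitely many translates $\Gamma^j$ of the ellipses, called
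loops, and smooth weights $\phi_j(t)\ge0$ with sum $1$, such that
\begin{equation}\label{app}
|\bar G(t)-P\dv\Theta|\le C\delta,\qquad |b(t)+\Theta:\nabla v|\le C\delta .
\end{equation}
Here $\bar G=\sum\phi_j\bar G_{\Gamma^j}$ and $b=\sum\phi_jb_j$, where $b_j(t)$ is
the mean along $\Gamma^j$ of $\Gamma''\cdot v(t,\Gamma)$. For the second
inequality, note that $b_j$ is also the mean of $-\Gamma'\cdot(\nabla v)\Gamma'$.
By compactness, fix a Fourier projection $\Pi$ of finite rank with
$|(1-\Pi)G(\sigma)|\le\delta$ for all curves made of loops and joining arcs.

\smallskip\noindent
{\bf step 3:} (motion of the flake) Let $\eps$ be small and $\tau=\eps^{1/3}$. Solve
\begin{equation}\label{ode}
\sigma'=V:=\frac{\alpha E}{\eps},\qquad
\frac{E'}E=\Gamma''(\sigma)\cdot v(t,\Gamma(\sigma))-b(t),\qquad
\sigma(0)=0,\ E(0)=1,
\end{equation}
building the curve $\Gamma$ along the way as follows. Cut $I$ into cells of length
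about $\tau$, and cut each cell into parts proportional to the values of $\phi_j$
at its left end. Whenever a lap is completed, go to the loop assigned to the
current part, or stay on it. Continue $\Gamma$ along loops beyond $[0,\sigma(T)]$.

The function $E$ lies between positive constants and is uniformly Lipschitz. On a
compact subset of $(0,T)$, each lap and each joining arc takes time $O(\eps)$,
during which $V$ changes by a factor $1+O(\eps)$. Therefore the time primitives of
$G(\sigma)-\bar G$ and of $E'/E$ tend to $0$ uniformly. Thus $E\to1$ and
$a:=\eps V\to\alpha$ uniformly. Define
\begin{equation}\label{cor}
\hat v(t)=v(t)-\int_0^t\Pi\big(a^2G(\sigma)-\alpha^2\bar G\big)dt'
+\frac tT\int_0^T\Pi\big(a^2G(\sigma)-\alpha^2\bar G\big)dt' .
\end{equation}
Then $\hat v=v$ at both ends, and $\hat v\to v$ uniformly in every $C^j_x$.

Put $V_*=(\alpha+\tau)/\eps\ge\tau^{-2}$. A change of variables in \eqref{G} shows
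that $\Pi G$ has bounded derivatives in $\sigma$. Differentiating \eqref{ode} and
\eqref{cor} then gives, in every spatial $C^i$ norm,
\begin{equation}\label{dt}
V'=O(1/\eps),\qquad \partial_t^j\hat v=O(V_*^{j-1})\quad(j\ge1).
\end{equation}

\smallskip\noindent
{\bf step 4:} (a material chart) Let $\zeta(t)$ be smooth and nondecreasing,
constant on $[0,\tau]$ and on $[T-\tau,T]$, equal to $t$ on $[2\tau,T-2\tau]$, with
values in $I$ and $\zeta^{(j)}=O(\tau^{1-j})$. Define $\mathfrak t(s)$ by
$\mathfrak t(\sigma(t))=\zeta(t)$, constant outside $[0,\sigma(T)]$. Then
$\mathfrak t'=\eps\zeta'/(\alpha E)$. Where $\zeta'\ne0$, the speeds $V$ and $V_*$
are comparable. Applying $\partial_s=V^{-1}d/dt$ to a factor $\zeta^{(j)}$,
$1/\alpha$ or $1/E$ gains $1/(\tau V)\le C\tau$, and applying it to the right side
of the equation for $E$ loses nothing. Hence
\begin{equation}\label{tt}
\mathfrak t'=O(V_*^{-1}),\qquad \mathfrak t^{(j)}=O(\tau^{-1}V_*^{-2})\quad(j\ge2).
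\end{equation}

Let $X(t,t',\cdot)$ be the flow of $\hat v$ from time $t'$ to time $t$, and put
$$\Psi(t,s,m,n)=X\big(t,\mathfrak t(s),\Sigma+nN\big).$$
Each section of this material tube is in the position $\Sigma+nN$ at time
$\mathfrak t(s)$, which is essentially when the flake passes it. We work on
$\mathcal B_{\sigma(t)}$. In any time $\tau$ the function $\sigma$ increases by at
least a constant times $\tau^2/\eps\to\infty$. So $r=t-\mathfrak t(s)$ is $O(\tau)$,
and $V_*$ has comparable values at all the times involved. Write
\begin{equation}\label{rY}
\Psi=\Sigma+nN+rY,\qquad
Y=\int_0^1\hat v\big(t_\lambda,X(t_\lambda,\mathfrak t(s),\Sigma+nN)\big)d\lambda,
\quad t_\lambda=\mathfrak t(s)+\lambda r .
\end{equation}
In a derivative of $Y$ with respect to $(s,m,n)$, every term containing a time
derivative of $\hat v$ or $X$ is $O(1/V_*)$, by \eqref{dt} and \eqref{tt}. Thus
$Y-v(t,\Sigma+nN)\to0$ in every $C^j$. Also $r=O(\tau)$ in every $C^j$.

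The Jacobian of $\Psi$ does not depend on $t$. Its normalization $\Phi$ therefore
satisfies $\Phi_t=\hat v(t,\Phi)$. Moreover $\Phi-\Phi^0\to0$ in every
$C^j(\mathcal B_{\sigma(t)})$, uniformly in $t$. In particular $\Phi$ embeds this box.

\smallskip\noindent
{\bf step 5:} (the velocity) Put $h=\eps^2/2$. The flake is the set
$\{|n|<hg\}$, of volume $\eps^2$. Let $Z$ be smooth, with $Z(x)=x$ for $x\le1$ and
$Z(x)=2$ for $x\ge3$, and put $Z_\iota=\iota Z(\cdot/\iota)$. Let
$\chi_1(s-\sigma,m)$ be a cutoff in the box, equal to $1$ near the support of $g$.
Define
$$\psi_\iota=\sgn(n)\,\chi_1\chi\,\big[hg+Z_\iota(|n|-hg)\big],\qquad
W=V\,(\partial_n\psi_\iota,0,-\partial_s\psi_\iota),\qquad y=\hat v+\Phi_*W .$$
Near $n=0$ we have $\psi_\iota=\chi_1n$, so $y$ is smooth. It equals $v$ at both
ends, where $V=0$.

For fixed $\eps$, both $W$ and $W_t+W\cdot\nabla W$ stay bounded as $\iota\to0$.
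Only the layers $hg\le|n|\le hg+3\iota$ need checking, and by symmetry we take
$n>0$. Where $\chi_1=1$,
$$W=V\big(Z_\iota',0,-hg_s(1-Z_\iota')\big),\qquad
(\partial_t+W\cdot\nabla)(n-hg)=0,$$
so the material derivative never falls on $Z_\iota'$. Elsewhere $g=0$, and
$Z_\iota''$ occurs only in the bounded product $Z_\iota Z_\iota''$.

The layers thus contribute nothing in $L^2$ as $\iota\to0$. We choose $\iota$ last,
and so we may evaluate \eqref{acc} piecewise at $\iota=0$. In the flake,
$\psi_0=n$ and $W=(V,0,0)$. Outside it, $\psi_0=\sgn(n)hg\chi$ and $W=VhU=O(\eps)$.
Let $\omega$ equal $\eps^{-1}\Sigma_s$ on the image of the flake and $0$ elsewhere.
Then $|\omega|=1$, $\|\omega\|_{L^1}=\eps$, and $y-v-\alpha\omega=o(1)$ in
$L^\infty(I;L^2)$.

\smallskip\noindent
{\bf step 6:} (the force) Since $V^2h=a^2/2$, formula \eqref{acc} gives, pointwise,
$$\mathcal A=-\tfrac12a^2\nabla\Phi\,U_s+O(\eps)\ \text{ outside the flake},\qquad
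\mathcal A=\mathcal A_0+O(1)\ \text{ in it},$$
where
$$\mathcal A_0=\big(V^2\Phi_{ss}+2V\Phi_{ts}+V'\Phi_s\big)\big|_{n=0}.$$
The large normal part of $\mathcal A_0$ is removed by a pressure. Put
$q=\mathcal A_0\cdot\Phi_n|_{n=0}$. By \eqref{geo}, $hq=\frac12a^2\kappa+o(1)$ in
$C^1$. The function $q\psi_0$ is Lipschitz and supported in the box. Its gradient
is $q\nabla_xn|_{n=0}+O(1)$ in the flake, and
$\frac12a^2\sgn(n)\nabla_x(\kappa g\chi)+o(1)$ outside. Terms that are $O(1)$ in the
flake are $O(\eps)$ in $L^2$. Using $\Phi-\Phi^0\to0$, we get in $H$, uniformly in $t$,
\begin{equation}\label{PA}
P\mathcal A=a^2G(\sigma)+P\Big[\mathbf 1_{\rm flake}\big((\mathcal A_0\cdot\Phi_s)\nabla_xs
+(\mathcal A_0\cdot\Phi_m)\nabla_xm\big)\big|_{n=0}\Big]+o(1).
\end{equation}

It remains to find the two tangential components. On $n=0$ we have
$\Phi=\Sigma+rY$. Let first $3\tau\le t\le T-3\tau$. Then
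$\mathfrak t=\sigma^{-1}$ on the box, and
$$|r|\le2\ell/V,\qquad Vr_s=-1+o(1),\qquad V^2r_{ss}=O(1/\tau)=o(1/\eps).$$
Also $\Phi_{ts}=\partial_s\hat v(t,\Phi)=Y_s+o(1)$. So $2V\Phi_{ts}$ cancels the term
$2V^2r_sY_s$ of $V^2\Phi_{ss}$, and
$$\eps\mathcal A_0=\eps V^2\Sigma_{ss}+a'\Sigma_s+O(\ell)+o(1).$$
Multiply by $\Phi_s=\Sigma_s+r_sY+rY_s$ and by $\Phi_m=\Sigma_m+rY_m$, and use
\eqref{geo}:
$$\eps\mathcal A_0\cdot\Phi_s=a'-a\,\Gamma''(\sigma)\cdot v(t,\Gamma(\sigma))+O(\ell)+o(1),
\qquad\eps\mathcal A_0\cdot\Phi_m=O(\ell)+o(1).$$
By \eqref{ode} and \eqref{app},
$a'-a\,\Gamma''\cdot v=E(\alpha'-\alpha b)=\beta+O(\delta)+o(1)$. So the bracket in
\eqref{PA} is $\beta\omega+O(\delta)+o(1)$ in $L^2$.

At the remaining times, $V=O(\tau/\eps)$ and $\Phi-\Sigma=O(\tau)$ in $C^2$ on
$n=0$. Both components are then $O(V^2\tau+V+|V'|)=O(1/\eps)$, because
$\tau^3=\eps$. The bracket is bounded in $L^2$ at these times, which have measure
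$6\tau$.

Finally $y'+B(y)=\hat v'+B(\hat v)+P\mathcal A$. By \eqref{cor} this equals, in
$L^2(I;H)$,
$$v'+B(v)+\alpha^2\Pi\bar G+a^2(1-\Pi)G(\sigma)+\beta P\omega+O(\delta)+o(1).$$
By \eqref{app} and the choice of $\Pi$, it is $F+\beta P\omega+O(\delta)+o(1)$. $\sharp$

\medskip
The next lemma uses viscosity to lower $\alpha$ at negligible cost.

\medskip\noindent
{\bf Lemma 4.} \emph{Let $v$ be smooth and divergence-free near $t_0\in(0,T)$. Let
$\alpha_-\ge\alpha_+>0$ and $\delta>0$, and write $t_j=t_0+j\tau$. For all small
$\tau$ there are triples $(\tilde v,\Theta,\alpha)$ on $[t_0,t_1]$ and $[t_2,t_3]$ with
$$(\tilde v,\alpha)(t_0)=(v(t_0),\alpha_-),\qquad\alpha(t_1)=\alpha(t_2)=0,\qquad
(\tilde v,\alpha)(t_3)=(v(t_3),\alpha_+),$$
and, for all small $\nu$, a smooth controlled solution of the Navier-Stokes
equations on $[t_1,t_2]$ joining $\tilde v(t_1)$ to $\tilde v(t_2)$. Their total
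cost is at most $\delta$, and their energy is at most $|v(t_0)|^2+\alpha_-^2+\delta$.}\\
{\bf Proof:} We choose $\tau$, then $\iota>0$, then an integer $L$, and then $\nu$.
The constants in $O(\cdot)$ do not depend on them. Let $X(t,\xi)$ be the flow of $v$
from time $t_0$, and put $w_L=X_*\big(0,0,\sqrt2\sin2\pi L\xi_1\big)$. This field is
bounded, has mean zero, and satisfies $|w_L|^2=1+O(\tau)$. It tends to $0$ weakly
in $L^4$ as $L\to\infty$, uniformly in $t$. The inverse divergence of \cite{DLS} is
a Fourier multiplier of order $-1$. It gives a symmetric trace-free $Z_L$ with
$\dv Z_L=w_L$, and $Z_L\to0$ uniformly by compactness of $W^{1,4}\subset C$.

On $[t_0,t_1]$ let $\phi$ go affinely from $0$ to $\pi/2$, and let
$\alpha_*=\alpha_-$. On $[t_2,t_3]$ let it go from $\pi/2$ to $0$, and let
$\alpha_*=\alpha_+$. Put
$$\tilde v=v+\alpha_*\sin\phi\;w_L,\qquad\alpha=\alpha_*\cos\phi,\qquad
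\Theta=\frac13\mathrm{Id}-\frac{\alpha\phi'}{\alpha^2+\iota}Z_L .$$
For large $L$ this is a triple, and \eqref{acc} and \eqref{tri} give
$$F=\frac{\iota}{\alpha^2+\iota}\,\alpha\phi'\,w_L+O(1),\qquad
\beta=-\frac{\iota}{\alpha^2+\iota}\,\alpha_*\phi'\sin\phi+O(1).$$
By dominated convergence, $\int(|F|^2+\beta^2)dt=O(\tau)$ when $\iota$ is small.

For the middle interval, consider on $\mathbb R/2\pi\mathbb Z$ the equation
$$\psi_s+iq(s)\sin\eta\;\psi=\psi_{\eta\eta},\qquad\psi(0,\eta)=1,$$
with real $q\in C_c^\infty(0,1)$. We have $|\psi|\le1$ pointwise. For $s\ge1$ the
mean $\bar\psi$ is constant, and it is real because
$\psi(s,-\eta)=\overline{\psi(s,\eta)}$. Also $\psi-\bar\psi=O(e^{-s})$ in $C^2$. If
$q$ is a short pulse of integral $3$, then $\bar\psi$ is close to the mean of
$e^{-3i\sin\eta}$. This is the Bessel function of order zero at $3$, which is
negative. If $q=0$, then $\bar\psi=1$. By continuity we can fix $q$ with
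$\bar\psi=\alpha_+/\alpha_-$.

Put $r=\tau^{-3/2}$ and $s=r(t-t_1)$. Cut $\psi-\bar\psi$ off smoothly on
$r\tau-1\le s\le r\tau$. Choose $\lambda\in2\pi\mathbb N$ with $\nu\lambda^2\to r$,
and let $y=v+X_*W$, where
$$W=\Big(\frac{r\,q(s)}{2\pi L}\sin\lambda\xi_2,\ 0,\
\sqrt2\,\alpha_-\,\mathrm{Im}\big(e^{2\pi iL\xi_1}\psi(s,\lambda\xi_2)\big)\Big).$$
This field has the required end values, and
$$W_t+W\cdot\nabla W=r\lambda^{-2}\partial_2^2W+O(r^2/L)+O(re^{-r\tau}).$$
Since $\nabla X=\mathrm{Id}+O(\tau)$, we have, as $\nu\to0$,
$$\nu(\Delta y)\circ X=(1+O(\tau))\,r\lambda^{-2}\,\nabla X\,\partial_2^2W+o(1).$$
By \eqref{acc}, $|y'+\nu Ay+B(y)|=O(1+\tau re^{-s})$ for large $L$ and small $\nu$.
The integral of its square is $O(\tau+\tau^2r)=O(\tau^{1/2})$.

On all three intervals the scalar product of $v$ with the added field tends to
$0$ as $L\to\infty$, uniformly in $\lambda$, by integration by parts in $\xi_1$. So
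the energy is at most $|v(t_0)|^2+\alpha_-^2+O(\tau)$. As $f,y^0\in L^2(0,T;H)$, the
cost tends to $0$ with $\tau$. $\sharp$

\medskip\noindent
{\bf Proof of Theorem 1:}\\
{\bf step 1:} (lower bound) The functionals $\mathscr M$ and $\mathscr D$ are affine
and weak$^*$ continuous in the moments. The constant process
$z^c=(y_0,0,B(y_0)-f,0)$ is admissible. So Lemma 1 gives convexity and existence.
By Lemma 1 and \eqref{LH}, viscous pairs of bounded cost with $\nu\to0$ have
admissible limit points, and the cost does not increase in the limit. Hence
$\liminf d_\nu\ge d_0$, and the last assertion of the theorem holds. It remains to
prove $\limsup d_\nu^s\le d_0$.

\smallskip\noindent
{\bf step 2:} (smoothing) Fix $\delta>0$. Average an optimal process with $z^c$,
giving $z^c$ a small weight. The result has cost less than $d_0+\delta$ and
$\operatorname{ess\,sup}e<\rho^2$. Extend it to $t<0$ by $z^c$, with $f=0$ there.
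Then \eqref{rel} holds on $(-\infty,T)$.

Translate $(v,R,f+u,\beta)$ by a delay in $(\tau_0,2\tau_0)$ and by a spatial shift
of size less than $\eta$. Average the translates with a smooth product density, and
add $\eta\,\mathrm{Id}$ to $R$. Now $v$, $R$ and $f+u$ are smooth, $R>0$, and
\eqref{rel} holds on $(0,T)$ with $|\beta|$ in place of $\beta$. By Lemma 1 and the
continuity of translations in $L^2$, the strict bounds on cost and energy persist
for small $\tau_0$ and $\eta$.

Write $R=\alpha^2\Theta$ to obtain a triple. By \eqref{en}, the function $\beta$ of
\eqref{tri} is at most the modulus of the previous $\beta$. So the cost of the triple,
\emph{computed with the positive part $\beta_+$}, is less than $d_0+\delta$.

On $[0,\tau_0]$ the triple is constant in time, and $v\to y_0$, $R\to0$ in $C^1$ as
$\eta\to0$. There we replace $(v,\alpha)$ by the affine path from $(y_0,0)$ to
$(v,\alpha)(\tau_0)$, keeping $\Theta$. On this interval $F\to B(y_0)$ and
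$\beta\to0$ as $\eta\to0$. Both strict bounds again persist, with the full $\beta$
counted on $[0,\tau_0]$.

\smallskip\noindent
{\bf step 3:} (assembly) Divide $[\tau_0,T]$ by points $s_i$ into intervals of small
length $l$. On $(s_i,s_{i+1})$ replace $\alpha$ by $\alpha+\int_{s_i}^t\beta_-dt'$.
This changes $\alpha$ and $F$ by $O(l)$, and changes $\beta$ to $\beta_+ +O(l)$. For
small $l$, the sum of the true costs of the pieces is less than $d_0+\delta$, and the
energy stays strictly below $\rho^2$. The new $\alpha$ is positive for $t>0$, and its
jumps at the points $s_i$ are downward.

Insert the construction of Lemma 4 at each jump, and reparametrize $\alpha$
affinely on the shortened intervals. If the insertions are short, both bounds
persist. Between the viscous intervals we now have finitely many triples,
independent of $\nu$, with $\alpha=0$ at their ends. For the last one this is
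arranged by continuing it beyond $T$.

Apply Lemma 3 to each triple. Since $\omega_n\rightharpoonup0$, we have
$|y_n|^2\to|v|^2+\alpha^2$ uniformly. For the same reason, the upper limit of the
cost of $(y_n,\,y_n'+B(y_n)-f)$ is at most the cost of the triple. Fix $n$ large, and
add $\nu Ay_n$ to the control; this term tends to $0$ with $\nu$. For every small
$\nu$ the pieces form a continuous, piecewise smooth solution of \eqref{ns},
\eqref{con} with $J<d_0+\delta$. It is a strong solution. $\sharp$

\section{The maximum principle}
Let $(p,\theta)$ be a test pair and let $0\le\mu\in L^1(0,T)$. They correspond to
the momentum equation, the energy inequality and the state constraint. Put
$$a=c+\mu-\theta'-\frac{\theta^2}\gamma,\qquad
g=p'+cy^0+\theta f+\frac{\theta p}\gamma,$$
$$Q_t(y)=\frac a2|y|^2-\la S(p)y,y\ra-\la g,y\ra .$$
We call $\pi=(p,\theta,\mu)$ a \emph{multiplier} if $t\mapsto\inf_HQ_t$ is
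integrable and
\begin{equation}\label{spec}
2S(p)(t,x)\le a(t)\,\mathrm{Id}\qquad\text{for a.e. $t$ and all $x$}.
\end{equation}
Its value is
$$D(\pi)=-\la p(0),y_0\ra-\frac{\theta(0)}2|y_0|^2+\int_0^T\Big(\inf_HQ_t+\frac c2|y^0|^2
-\frac{|p|^2}{2\gamma}-\la p,f\ra-\frac{\mu\rho^2}2\Big)dt .$$
For a process $z$ define
\begin{align*}
\mathscr G(z,\pi)={}&\int_0^T\big(Q_t(v)-\inf_HQ_t\big)dt
+\frac1{2\gamma}\int_0^T\big(|\gamma u-p-\theta v|^2+(\gamma\beta-\theta\sqrt k)^2\big)dt\\
&+\int_0^TR:\big(\tfrac a2\mathrm{Id}-S(p)\big)dt+\frac12\int_0^T\mu(\rho^2-e)dt+\mathscr D(z,\theta).
\end{align*}
When $z$ is admissible, all five terms are nonnegative. The first vanishes exactly
when the adjoint equation
\begin{equation}\label{adj}
p'+2P(S(p)v)=av-cy^0-\theta f-\theta p/\gamma
\end{equation}
holds. The second is the maximum condition, and the last three are complementarity
conditions. If $R=0$, $v$ is smooth and $\gamma u=q:=p+\theta v$, then \eqref{adj} reads
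$$q'=B'(v)^*q+c(v-y^0)+\mu v .$$
This is the adjoint equation of \cite{Liu} at $\nu=0$. The additional requirement
is \eqref{spec}.

\medskip\noindent
{\bf Theorem 2.} \emph{Assume (i), (ii). Then $d_0=\sup_\pi D(\pi)$. An admissible
process $z$ is optimal for $(P_0)$ if and only if there are multipliers $\pi_n$ with
$\mathscr G(z,\pi_n)\to0$. One sequence serves for all optimal processes.}\\
{\bf Proof:} Completing the squares in $u$ and $\beta$ gives, for every process,
\begin{equation}\label{id}
J_0(z)-\mathscr M(z,p)=D(\pi)+\mathscr G(z,\pi).
\end{equation}
So $D(\pi)\le d_0$, and all the assertions follow once $\sup D\ge d_0$ is proved.

We use the following minimax theorem \cite[Ch.~6, Sec.~2]{AE}. Let $\mathscr L$ be
defined on a product of convex sets, convex and lower semicontinuous in the first
variable and concave in the second. If its sublevel sets in the first variable are
compact for one value of the second, then $\inf\sup\mathscr L=\sup\inf\mathscr L$.
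By Lemma 1 this applies to $\mathscr L=J_0-\mathscr M-\mathscr D$, on processes and
test pairs, with compactness at the pair $(0,0)$. Hence
$$d_0=\sup_{(p,\theta)}\inf_z\mathscr L .$$

Fix $(p,\theta)$. Let $\Lambda(t)$ be the largest eigenvalue of $S(p)(t,\cdot)$ over
$\Omega$, and let $a_0=c-\theta'-\theta^2/\gamma$. We minimize at each time. This is
legitimate because the infima can be taken over a fixed countable set. Take
$\gamma u=p+\theta v$ and $\gamma\beta=\theta\sqrt k$, and concentrate $R$ at a point
and in a direction where $\Lambda$ is attained. We find that $\inf_z\mathscr L$ is the
expression $D$ with $\inf Q_t-\mu\rho^2/2$ replaced by $h(t,\rho^2)$, where
$$h(t,r)=\inf_{|v|^2\le e\le r}\Big[\big(\tfrac12a_0-\Lambda\big)e
+\la(\Lambda\,\mathrm{Id}-S(p))v,v\ra-\la g,v\ra\Big].$$
The bracket is convex in $(v,e)$. So $h(t,\cdot)$ is convex and nonincreasing, and
$h(t,0)=0$. Let $-\mu(t)/2$ be its right derivative at $\rho^2$. Then $\mu$ is
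measurable and $0\le\mu\rho^2/2\le-h(t,\rho^2)$, so $\mu\in L^1$.

For all $e\ge|v|^2$ the bracket is at least $h(t,\rho^2)-\mu(e-\rho^2)/2$. Letting
$e\to\infty$ gives \eqref{spec}. Taking $e=|v|^2$ gives
$\inf Q_t-\mu\rho^2/2\ge h(t,\rho^2)$. Thus $(p,\theta,\mu)$ is a multiplier with
$D\ge\inf_z\mathscr L$. $\sharp$

\medskip
The multipliers have a limit away from $t=0$, and it governs the viscous controls.

\medskip\noindent
{\bf Corollary 1.} \emph{Assume (i), (ii). There are $p$ and $\theta\ge0$ such that,
for every $t_0>0$,
$$\theta\in BV(t_0,T),\qquad p\in BV(t_0,T;H),\qquad S(p)\in L^1(t_0,T;L^\infty),$$
and every optimal process satisfies $\gamma u=p+\theta v$ and
$\gamma\beta=\theta\sqrt k$ a.e. If $(y_\nu,u_\nu)$ is admissible for $(P_\nu)$ and
$J(y_\nu,u_\nu)\to d_0$ as $\nu\to0$, in particular if it is optimal, then}
\begin{equation}\label{fb}
\gamma u_\nu-p-\theta y_\nu\to0\qquad\text{\emph{strongly in} }L^2(t_0,T;H).
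\end{equation}
{\bf Proof:} Take $D(\pi_n)\to d_0$. For small $b>0$ the process
$$\tilde z=\big(y_0,\ b^2t^2\,\mathrm{Id}/3,\ B(y_0)-f,\ b\big)$$
is admissible, with $\max e<\rho^2$. By \eqref{id}, $\mathscr G(\tilde z,\pi_n)$ is
bounded. Hence, on $(t_0,T)$, the functions $a_n\ge0$ and $\mu_n$ are bounded in
$L^1$, while $\theta_n$ and $p_n$ are bounded in $L^2$. By the definition of $a_n$,
the derivative $\theta_n'$ is bounded in $L^1(t_0,T)$.

As $S(p_n)$ is trace-free, \eqref{spec} puts its eigenvalues in $[-a_n,a_n/2]$. So
the Hessian of $Q^n_t$ lies between $0$ and $3a_n$, and
$$|\nabla Q^n_t(v)|^2\le6a_n\big(Q_t^n(v)-\inf Q^n_t\big).$$
For an optimal $z$, it follows that \eqref{adj} holds for $\pi_n$ up to an error that
tends to $0$ in $L^1(t_0,T;H)$. In particular $p_n'$ is bounded in that space.

By Helly's theorem, a subsequence of $\theta_n$ converges to some $\theta$, pointwise
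and in each $L^2(t_0,T)$. Since $\gamma u-p_n-\theta_nv\to0$, the fields $p_n$
converge strongly in $L^2(t_0,T;H)$ to $p=\gamma u-\theta v$. The bounds pass to the
limit by lower semicontinuity and Fatou's lemma. The two relations hold for every
optimal $z$, because $\mathscr G(z,\pi_n)\to0$.

Finally apply \eqref{id} to $(y_\nu,0,u_\nu,0)$. By \eqref{LH}, $\mathscr M\to0$ and
all terms of $\mathscr G$ are nonnegative. Thus
$$\limsup_{\nu\to0}\int_0^T|\gamma u_\nu-p_n-\theta_ny_\nu|^2dt\le2\gamma\,(d_0-D(\pi_n)).$$
Let $n\to\infty$ and use $|y_\nu|\le\rho$. $\sharp$

\section{Examples}
{\bf Example 1.} (Reducing the energy of a steady flow.) Let $c=1$, $f=y^0=0$ and
$B(y_0)=0$. Let $\Lambda_0$ be the largest eigenvalue of $-S(y_0)$ over $\Omega$. Put
$$\kappa(t)=\sqrt\gamma\tanh\frac{T-t}{\sqrt\gamma},\qquad
\phi(t)=\frac{\cosh((T-t)/\sqrt\gamma)}{\cosh(T/\sqrt\gamma)},\qquad\Lambda=\Lambda_0\phi .$$
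Then $\kappa'=\kappa^2/\gamma-1$. The laminar pair $\bar y=\phi y_0$,
$\bar u=-\kappa\bar y/\gamma$ solves the classical optimality system at $\nu=0$, for
every $\Lambda_0$. Its cost is $\bar d=\kappa(0)|y_0|^2/2$. Consider the condition
\begin{equation}\label{thr}
\int_0^T\big[\gamma(\alpha'-\Lambda\alpha)_+^2+(1-2\kappa\Lambda)\alpha^2\big]dt\ge0
\quad\text{for all smooth $\alpha\ge0$ with $\alpha(0)=0$}.
\end{equation}
The integral is continuous and nonincreasing in $\Lambda_0$. The condition holds for
small $\Lambda_0$ and fails for large $\Lambda_0$. So it is equivalent to
$\Lambda_0\le\Lambda_c$, for a number $\Lambda_c(T,\gamma)\in(0,\infty)$. We claim that
\begin{equation}\label{iff}
\lim_{\nu\to0}d_\nu=\bar d\ \text{ if }\Lambda_0\le\Lambda_c,\qquad
\lim_{\nu\to0}d_\nu<\bar d\ \text{ if }\Lambda_0>\Lambda_c .
\end{equation}

For an admissible $z$ put $\hat R=(v-\bar y)\otimes(v-\bar y)+R$,
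$\alpha^2=\tr\hat R(\Omega)$ and $b^2=|u-\bar u|^2+\beta^2$. Test the equation for
$v-\bar y$ with $\kappa\bar y$, whose time derivative is $-\bar y$. Since
$B(\bar y)=0$, this gives
\begin{equation}\label{sec}
J_0(z)-\bar d=\frac12\int_0^T\big(\alpha^2+\gamma b^2+2\kappa\,\hat R:S(\bar y)\big)dt .
\end{equation}
Here $\hat R:S(\bar y)\ge-\Lambda\alpha^2$. Testing with $\bar y$ and using the energy
inequality gives $\frac12(\alpha^2)'\le\Lambda\alpha^2+b\alpha$, with $\alpha=0$ for
$t<0$. Hence $\alpha'\le\Lambda\alpha+b$ in distributions. Apply \eqref{thr} to
delayed mollifications of $\alpha$ and pass to the limit. This yields
$J_0(z)\ge\bar d$.

Conversely, let $\alpha$ violate \eqref{thr}. Choose a smooth $\Theta\ge0$ with
$\int\tr\Theta=1$ and with $\Theta:S(y_0)$ close to $-\Lambda_0$. For small $\eps$,
$$\big(\bar y,\ \eps^2\alpha^2\Theta,\ \bar u+\eps^2\alpha^2P\dv\Theta,\
\eps(\alpha'+\alpha\,\Theta:S(\bar y))_+\big)$$
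is admissible by \eqref{en}. By \eqref{sec} its cost is less than $\bar d$. With
Theorem 1 this proves \eqref{iff}.

Now let $\Lambda_0>\Lambda_c$. Every admissible viscous pair $z=(y,0,u,0)$ satisfies
$$J=\bar d+\frac1{2\gamma}\int_0^T|\gamma u+\kappa y|^2dt-\mathscr D(z,\kappa).$$
The last term is the integral of $\kappa$ against the nonnegative measure of energy
loss. Therefore \emph{all optimal pairs dissipate anomalously}:
$$\liminf_{\nu\to0}\Big(\frac12|y_0|^2+\int_0^T\la u_\nu,y_\nu\ra dt-\frac12|y_\nu(T)|^2\Big)
\ge\frac{\bar d-d_0}{\kappa(0)}>0 .$$
The same holds whenever $J(y_\nu,u_\nu)\to d_0$. For strong solutions the bracket
equals $\nu\int_0^T|\nabla y_\nu|^2dt$.

Take in particular the Kolmogorov flow $y_0=(U\sin2\pi x_2,0,0)$, with
$\pi U>\Lambda_c$. Then \emph{for every small $\nu$ problem $(P_\nu)$ has a continuum
of optimal controls}. Indeed, the problem is invariant under translations in $x_1$
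and $x_3$, so it suffices to show that no invariant control is optimal. For such a
control the state depends only on $(t,x_2)$, by weak-strong uniqueness. The norm
$m(t)$ of its Fourier modes $\pm1$ obeys $m'\ge-4\pi^2\nu m-|u|$. Thus
$(\kappa m^2)'\ge-m^2-\gamma|u|^2-O(\nu)$, and $J\ge\bar d-O(\nu)>d_\nu$.

\medskip\noindent
{\bf Example 2.} (The price of the constraint.) Let $c=0$, and let $f\in H$ be
independent of time. Then $d_0=d_0(T)$ is the limiting least cost of keeping the flow
in $K$ up to time $T$. Let $\mathscr F_\rho$ be the set of fields in $H$ of the form
$P\dv M$, where $M\ge0$ is a matrix-valued measure with $\tr M(\Omega)\le\rho^2$. It
is closed and convex, and
\begin{equation}\label{price}
\lim_{T\to\infty}\frac1T\lim_{\nu\to0}d_\nu(T)=\frac\gamma2\operatorname{dist}(f,\mathscr F_\rho)^2 .
\end{equation}
For the lower bound, average \eqref{rel} in time. The mean of $u$ then has norm at
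least $\operatorname{dist}(f,\mathscr F_\rho)-2\rho/T$. For the upper bound, let $M$
attain the distance, and take $v=(1-t)_+y_0$ and $R=\min(t,1)^2M$. Define $u$ and
$\beta$ by \eqref{rel} with equality. The cost on $[0,1]$ is finite. For $t>1$ we have
$\beta=0$ and $u=P\dv M-f$.

For $f=(F_0\sin2\pi x_2,0,0)$ with $F_0>0$, we may average $M$ in $x_1$ and $x_3$. The
equation $P\dv M=f$ then requires $M_{12}=\mathrm{const}-(F_0/2\pi)\cos2\pi x_2$. The
least possible trace is $2|M_{12}|$, and the best constant is $0$. So the price
\eqref{price} vanishes exactly when $\rho^2\ge2F_0/\pi^2$.

\end{document}
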